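\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pl}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{{\rm Val}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Lower bounds for Markov approximations of differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a continuous-time Markov game needs in order to
approximate the value of a differential game on the $d$-dimensional torus with
accuracy $\eps$. The transition rates may depend on the game only through the
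current velocity and running payoff; the state space and the size of the rates
are arbitrary. Averboukh's lattice game has $O(\eps^{-2d})$ states. We prove
that this order is necessary in three cases: for time-dependent dynamics with a
terminal payoff; for autonomous games with a running payoff, if the rates do not
depend on time; and for autonomous games with a terminal payoff, if the chain
has short jumps and the correct drift. In the second case, for simple motions
with unit bounds, the least error attainable with $N\geq d^{d/2}$ states is
$d^{1/4}N^{-1/(2d)}$ up to absolute constants.
\end{abstract}

\section{Introduction}
The value of a differential game can be computed by replacing the dynamics with
a controlled Markov chain (see \cite{KD} for the probabilistic approach and
\cite{CL}, \cite{Soug} for monotone difference schemes). Averboukh
\cite[Theorem~2]{Av} proved that a Markov game with nearest-neighbour jumps on
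$h\mathbb{Z}^d$ approximates the value with error $O(\sqrt h)$. For periodic
data this gives accuracy $\eps$ by means of $O(\eps^{-2d})$ ODEs, although
$O(\eps^{-d})$ numbers suffice to describe a Lipschitz function with this
accuracy. Our purpose is to find out whether a better chain can remove the
doubling of the exponent.

It is classical that the rate $\sqrt h$ is sharp for the usual monotone schemes
on a uniform grid. It suffices to transport a kink with constant velocity; see
\cite{Sabac}, \cite{TT} for the corresponding results on conservation laws. This
argument does not survive a change of the state space. A chain with
$O(\eps^{-d-2})$ states handles all constant velocities
(Remark~\ref{rem_counter}). Long jumps can be useful as well: for games with
separated dynamics the error of time discretization is of first order
\cite[Theorem~2.7]{BW}. Lower bounds for arbitrary finite chains are known in
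some related problems. The error $N^{-1/2}$ is unavoidable when a chain with $N$
states measures time \cite{AS} or estimates a probability \cite{LR}. Lower bounds
for the memory needed to sum random signs are proved in \cite{BGW}; they
determine the logarithm of the number of states up to a constant factor.

We consider all rules that assign a Kolmogorov matrix on a fixed finite set to
the current time, velocity and running payoff. Such a rule is called a scheme.
The construction of \cite{Av} is a scheme. We prove that accuracy $\eps$
requires at least $c_d\eps^{-2d}$ states in each of the following cases.
\begin{enumerate}
\item The dynamics depends on time and the payoff is terminal, as in \cite{Av}.
The scheme is arbitrary.
\item The game is autonomous and has a running payoff. The scheme does not depend
on time and is otherwise arbitrary. Here the lattice game is optimal up to an
absolute factor in the error, uniformly in the dimension.
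\item The game is autonomous and the payoff is terminal. The scheme has short
jumps and reproduces the drift up to $\eps$.
\end{enumerate}
For autonomous games with a terminal payoff and arbitrary time-independent
schemes we obtain only the exponent $2d-1$. We do not know whether it can be
raised to $2d$ in all dimensions. The bounds do not cover a Markov game that is
designed for one given differential game.

The proofs use one construction. We touch a function of the state from below by
functions that are close to linear ones, and show that a single state can be the
contact point only for a set of slopes of diameter $O(\eps)$. This produces of
order $\eps^{-d}$ states for a ball of radius $O(\eps)$. Counting slopes at
contact points is the idea of the Aleksandrov maximum principle; see \cite{KT}
for a discrete version. One of our test games is a continuous-time form of the
games of Spencer \cite{Sp} and of Kohn and Serfaty \cite{KS}, where steps of
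finite length generate a motion by curvature.

Section~\ref{sect_def} introduces the games and the schemes. The results are
stated in Section~\ref{sect_main}, where we also recall the upper bound.
Sections~\ref{sect_time}, \ref{sect_stat} and \ref{sect_drift} treat the three
cases in turn.

\section{Definitions and assumptions}\label{sect_def}
Let $\Td\triangleq\Rd/\mathbb{Z}^d$, and let $\rho$ be the distance on $\Td$
induced by the Euclidean norm. A ball of radius $1/4$ in $\Td$ is isometric to a
Euclidean ball. Denote by $B$ the closed unit ball of $\Rd$ and by $\omega_d$ its
volume. The symbol $c_d$ stands for positive constants depending only on $d$.

For the lower bounds it is enough to consider games with simple motions
$$\frac{d}{dt}x(t)=f(t,u(t),v(t)),\quad t\in[0,1],\quad x\in\Td,\quad
u(t)\in U,\quad v(t)\in V.$$
The first player chooses $u$ and minimizes the payoff
$g(x(1))+\int_{t_0}^1\ell(t,u(t),v(t))dt$. The second player chooses $v$ and
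maximizes it. We impose the following conditions.
\begin{itemize}
\item[(G1)] $U$ and $V$ are compact metric spaces, $f$ and $\ell$ are continuous,
$\|f\|\leq1$, $|\ell|\leq1$.
\item[(G2)] The function $g:\Td\rightarrow\mathbb{R}$ is $1$-Lipschitz.
\item[(G3)] For all $t\in[0,1]$, $p\in\Rd$
$$H(t,p)\triangleq\min_{u\in U}\max_{v\in V}[\langle p,f\rangle+\ell]
=\max_{v\in V}\min_{u\in U}[\langle p,f\rangle+\ell].$$
\end{itemize}
Such a game has a value $\Val$, which is the unique viscosity solution of the
problem $\partial_t\Val+H(t,\nabla\Val)=0$, $\Val(1,\cdot)=g$ (see \cite{BCD},
\cite{ES}). We use three classes of games:
\begin{itemize}
\item $\mathcal{T}$ consists of the games in which $U$ and $V$ are singletons and
$\ell=0$;
\item $\mathcal{A}$ consists of the games in which $f$ and $\ell$ do not depend
on $t$;
\item $\mathcal{A}_0$ consists of the games from $\mathcal{A}$ with $\ell=0$.
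\end{itemize}
The estimate of \cite[Theorem 2]{Av} holds uniformly on $\mathcal{T}$ and on
$\mathcal{A}_0$, since its constant does not involve the modulus of continuity of
$f$ in $t$.

\begin{De}\label{def_scheme}
A \textit{scheme with $N$ states} is a 4-tuple $(S,\pi,Q,r)$ such that
\begin{enumerate}
\item $S$ is a set of $N$ elements and $\pi:S\rightarrow\Td$ is a map, not
necessarily injective;
\item for $t\in[0,1]$, $w\in B$, $l\in[-1,1]$ the matrix $Q(t,w,l)$ is a
Kolmogorov matrix on $S$, i.e.\ it has nonnegative off-diagonal entries and zero
row sums;
\item $r(t,w,l)\in\mathbb{R}^S$ and $r(t,w,0)=0$;
\item $Q$ and $r$ are bounded Borel functions.
\end{enumerate}
The scheme is \textit{stationary} if $Q$ and $r$ do not depend on $t$.
\end{De}

For $\varphi:S\rightarrow\mathbb{R}$ put
$L_t[w,l]\varphi\triangleq Q(t,w,l)\varphi+r(t,w,l)$. We shall often use the
following property:
\begin{equation}\label{max_principle}
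\mbox{if }\varphi-\varphi'\mbox{ attains its minimum at }s,\mbox{ then }
L_t[w,l]\varphi(s)\geq L_t[w,l]\varphi'(s).
\end{equation}
A scheme turns a differential game into a Markov game on $S$. The equation for
its upper value is the system of $N$ ODEs
\begin{equation}\label{ode}
\partial_t\eta(t,s)+\inf_{u\in U}\sup_{v\in V}
L_t[f(t,u,v),\ell(t,u,v)]\eta(t,\cdot)(s)=0,\quad \eta(1,s)=g(\pi(s)).
\end{equation}
A solution is an absolutely continuous function that satisfies (\ref{ode}) for
almost all $t$. The system is Lipschitz in $\eta$, so the solution is unique. It
exists for all games from $\mathcal{T}$. It exists and is of class $C^1$ if $Q$
and $r$ are continuous, or if the scheme is stationary and the game belongs to
$\mathcal{A}$.

\begin{De}
A scheme has \textit{accuracy} $\eps>0$ on a class of games if for every game of
this class system (\ref{ode}) has a solution and
$$|\eta(t,s)-\Val(t,\pi(s))|\leq\eps,\quad t\in[0,1],\ s\in S.$$
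\end{De}

\begin{Lm}\label{lm_net}
If a scheme has accuracy $\eps<1$ on $\mathcal{T}\cap\mathcal{A}_0$, then for
every $x\in\Td$ there exists $s\in S$ with $\rho(\pi(s),x)\leq\eps$.
\end{Lm}
\begin{proof}
Let $s$ minimize $\rho(\pi(s),x)$, and denote the minimum by $a$. Take
$g=\rho(\cdot,x)$ and the constant velocity of norm $\min\{a,1\}$ directed from
$\pi(s)$ to $x$. Then $\Val(0,\pi(s))=a-\min\{a,1\}$. The number $\eta(0,s)$ is
an average of values of $g\circ\pi$, so it is at least $a$. Hence
$\min\{a,1\}\leq\eps$.
\end{proof}

\section{Bounds for the number of states}\label{sect_main}
Let $1/h$ be a positive integer. The \textit{lattice scheme} of \cite{Av} has the
state space $S=h\mathbb{Z}^d/\mathbb{Z}^d\subset\Td$. With the running payoff
added, it reads
$$L[w,l]\varphi(x)=\sum_{i=1}^d|w_i|
\frac{\varphi(x+h\,{\rm sgn}(w_i)e^i)-\varphi(x)}{h}+l,$$
where $e^i$ are the coordinate vectors. The next statement is the known upper
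bound. We repeat the argument of Crandall and Lions \cite{CL} because we need the
factor $d^{1/4}$ in place of the factor $d^{3/4}$ of \cite{Av}.

\begin{Pl}\label{pl_lattice}
The lattice scheme has accuracy $d^{1/4}\sqrt h$ on the class of all games
satisfying {\rm (G1)--(G3)}.
\end{Pl}
\begin{proof}
Put $\delta\triangleq d^{1/4}\sqrt h$ and let $a>\delta/2$. Extend $\eta$ and
$\Val$ periodically. The function
$$\eta(t,x)-\Val(t,y)-\frac{\|x-y\|^2}{2\delta}-a(1-t)$$
attains its maximum over $[0,1]\times h\mathbb{Z}^d\times\Rd$ at a point
$(t,x,y)$. Suppose that $t<1$, and put $p=(x-y)/\delta$. The viscosity
inequality, which remains valid at $t=0$, gives
$\partial_t\eta(t,x)+a+H(t,p)\leq0$. Further,
$\eta(t,x+z)-\eta(t,x)\leq\langle p,z\rangle+\|z\|^2/(2\delta)$ for
$z\in h\mathbb{Z}^d$. Since $h\sum_i|w_i|\leq\delta^2$ for $w\in B$, system
(\ref{ode}) yields $-\partial_t\eta(t,x)\leq H(t,p)+\delta/2$. This contradicts
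the choice of $a$.

Thus $t=1$, and by (G2) the maximum is at most $\delta/2$. Letting
$a\downarrow\delta/2$ we get $\eta-\Val\leq\delta$. The opposite inequality is
symmetric.
\end{proof}

In the first lower bound the scheme has to be accurate only at the initial time
and only at some of its states.

\begin{Th}\label{th_time}
Let a scheme with $N$ states and a number $\eps>0$ have the following property.
For every $x\in\Td$ there exists a state $s(x)$ such that
$|\eta(0,s(x))-\Val(0,x)|\leq\eps$ for all games from $\mathcal{T}$. Then
$N\geq c_d\eps^{-2d}$.
\end{Th}

By Lemma \ref{lm_net}, accuracy $\eps<1$ on $\mathcal{T}$ implies this property
with $2\eps$ in place of $\eps$. This gives the following.

\begin{corollary}
If a scheme with at most $h^{-d}$ states, $h\leq1$, has accuracy $\eps$ on
$\mathcal{T}$, then $\eps\geq c_d\sqrt h$. Thus no scheme with the same number of
states improves the rate of {\rm\cite[Theorem 2]{Av}}.
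\end{corollary}

The velocities used in the proof of Theorem \ref{th_time} oscillate on the time
scale $\eps^2$. The other two theorems concern autonomous games, and their proofs
rely on the presence of two players.

\begin{Th}\label{th_stat}
Let a stationary scheme have $N$ states, and let $\eps\leq1/120$.
\begin{enumerate}
\item If the scheme has accuracy $\eps$ on $\mathcal{A}$, then
$\displaystyle N\geq\Bigl(\frac{d^{1/4}}{65\,\eps}\Bigr)^{2d}$.
\item If the scheme has accuracy $\eps$ on $\mathcal{A}_0$, then
$N\geq c_d\eps^{-(2d-1)}$.
\end{enumerate}
\end{Th}

Combining statement 1 with Proposition \ref{pl_lattice} for
$1/h=\lfloor N^{1/d}\rfloor$ we obtain the optimal error up to absolute
constants.

\begin{corollary}
Let $\eps_d(N)$ be the infimum of the accuracies on $\mathcal{A}$ of stationary
schemes with at most $N$ states. For all $d\geq1$ and $N\geq d^{d/2}$
$$\frac{1}{120}\,d^{1/4}N^{-1/(2d)}\leq\eps_d(N)\leq
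\sqrt2\,d^{1/4}N^{-1/(2d)}.$$
\end{corollary}

The factor $\eps^{-1}$ that is missing in statement 2 is recovered for schemes
with the correct drift. Consider the following conditions, in which
$t\in[0,1]$, $w\in B$ and $s\in S$ are arbitrary.
\begin{itemize}
\item[(D1)] $Q_{ss'}(t,w,0)=0$ whenever $\rho(\pi(s),\pi(s'))>1/8$.
\item[(D2)] $\bigl\|\sum_{s'}Q_{ss'}(t,w,0)(\pi(s')-\pi(s))-w\bigr\|\leq\eps$,
where $\pi(s')-\pi(s)$ denotes the shortest vector leading from $\pi(s)$ to
$\pi(s')$.
\end{itemize}
In the notation of \cite{Av}, condition (D2) says that $\varkappa\leq\eps^2$. The
variance of the chain is not assumed to be small. The lattice scheme with
$h\leq1/8$ satisfies both conditions.

\begin{Th}\label{th_drift}
If a scheme with $N$ states satisfies {\rm (D1), (D2)} and has accuracy $\eps$ on
$\mathcal{A}_0$, then $N\geq c_d\eps^{-2d}$.
\end{Th}

\begin{Remark}\label{rem_counter}
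For $d\geq3$ the exponent $2d$ in Theorems \ref{th_time} and \ref{th_stat} cannot
be obtained from constant velocities alone. Let the states be the pairs $(x,k)$
with $x\in n^{-1}\mathbb{Z}^d/\mathbb{Z}^d$, $k\in\{0,\ldots,n^2-1\}$, and put
$\pi(x,k)=x$. For the velocity $w$ let the chain jump at rate $n^2$ from $(x,k)$
to
$$\Bigl(x+\frac{\lfloor(k+1)w/n\rfloor-\lfloor kw/n\rfloor}{n},\ \
(k+1)\bmod n^2\Bigr),$$
where the integer part is taken coordinatewise. The displacement after $j$ jumps
differs from $jw/n^2$ by at most $\sqrt d\,(2+j/n^2)/n$. The number of jumps on
$[t,1]$ is Poisson with mean $n^2(1-t)$. Hence this scheme has $n^{d+2}$ states
and accuracy $(1+3\sqrt d)/n$ on $\mathcal{T}\cap\mathcal{A}_0$.
\end{Remark}

\section{Approximation of time-dependent motions}\label{sect_time}
In this section the assumptions of Theorem \ref{th_time} are in force. Put
$$K\triangleq4\sqrt d,\quad \gamma\triangleq\frac{1}{8Kd},\quad
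R\triangleq d\sqrt{24/\gamma}.$$
Let $n$ be the largest integer such that
$$\sigma\triangleq\frac{1}{2\sqrt{dn}}\geq\frac{8R\eps}{\gamma}.$$
Since $N\geq1$, it suffices to consider $\eps$ smaller than a constant depending
on $d$. Thus we may assume that $n\geq c_d\eps^{-2}$ and $\sigma R\leq1/8$.

Let $\xi_1,\ldots,\xi_n$ be independent and uniformly distributed on
$\{-1,1\}^d$. Define the random velocity
$$w(t)\triangleq d^{-1/2}\,\vartheta(nt-k+1)\,\xi_k,\quad
t\in\Bigl[\frac{k-1}{n},\frac kn\Bigr],\qquad
\vartheta(\tau)\triangleq1-|2\tau-1|.$$
Each realization is continuous and takes values in $B$. Moreover,
$$\int_0^1w(t)dt=\sigma\Xi,\quad \Xi\triangleq n^{-1/2}\sum_{k=1}^n\xi_k,\quad
\E\|\Xi\|^2=d,\quad \E\|\Xi\|^4\leq3d^2.$$
Given $w(\cdot)$, run the chain with the matrices $Q(t,w(t),0)$, and let $Y_k$ be
its state at time $k/n$. The conditional law of $(\xi_k,Y_k)$ given the past
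depends only on $k$ and $Y_{k-1}$. For any $s\in S$ denote by $\E_{k,s}$ the
expectation for the process started from $Y_k=s$.

Fix $x\in\Td$. For each realization of $w(\cdot)$ apply the assumption of the
theorem with $g=\rho(\cdot,x+\sigma\Xi)$. Averaging over the realizations we get
\begin{equation}\label{track}
\E_{0,s(x)}\,\rho(\pi(Y_n),x+\sigma\Xi)\leq\eps.
\end{equation}
For $s\in S$ let $z(s)\in\Rd$ be a shortest vector such that
$\pi(s)=x+\sigma z(s)$. Let $Z$ be the projection of $z(Y_n)$ onto the ball $RB$.
Put
$$m_k(s)\triangleq\E_{k,s}Z,\qquad
\zeta_k\triangleq m_k(Y_k)-m_{k-1}(Y_{k-1})-n^{-1/2}\xi_k.$$

\begin{Lm}\label{lm_mart}
$\E_{0,s(x)}\sum_{k=1}^n\|\zeta_k\|^2\leq\gamma$.
\end{Lm}
\begin{proof}
The $\zeta_k$ are the increments of the martingale
$m_k(Y_k)-n^{-1/2}\sum_{j\leq k}\xi_j$, whose final value is $Z-\Xi$. So it
suffices to show that $\E_{0,s(x)}\|Z-\Xi\|^2\leq\gamma$.

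Denote $\rho_*=\rho(\pi(Y_n),x+\sigma\Xi)$. First let $\|\Xi\|\leq R$, so that
$\|Z-\Xi\|\leq2R$. If $\rho_*\leq1/8$, then both $\pi(Y_n)$ and $x+\sigma\Xi$ lie
within $1/4$ of $x$, and $\|Z-\Xi\|\leq\|z(Y_n)-\Xi\|=\rho_*/\sigma$. If
$\rho_*>1/8$, then $2R\leq2\rho_*/\sigma$. In both cases
$\|Z-\Xi\|^2\leq4R\rho_*/\sigma$. Now let $\|\Xi\|>R$. Then
$\|Z-\Xi\|^2\leq4\|\Xi\|^2\leq4\|\Xi\|^4/R^2$. Using (\ref{track}) we conclude
that
$$\E_{0,s(x)}\|Z-\Xi\|^2\leq\frac{4R\eps}{\sigma}+\frac{12d^2}{R^2}\leq\gamma.$$
\end{proof}

For $\|p\|\leq1/2$ define
$$a_k(s)\triangleq\E_{k,s}\Bigl[\|z(Y_n)\|+
\gamma^{-1}\sum_{j>k}\|\zeta_j\|^2\Bigr],\qquad
M_k(p)\triangleq\min_{s\in S}\,[a_k(s)-\langle p,m_k(s)\rangle].$$
A state attaining this minimum is called a \textit{contact state for}
$(k,x,p)$. Put $\Delta_k(p)\triangleq M_{k-1}(p)-M_k(p)$.

\begin{Lm}\label{lm_contact}
The following statements hold.
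\begin{enumerate}
\item $\Delta_k(p)\geq0$ and $\sum_{k=1}^n\Delta_k(p)\leq K$.
\item If $s$ is a contact state for $(k,x,p)$, then
$\E_{k,s}\,\rho(\pi(Y_n),x)\leq2K\sigma$.
\item If $s$ is a contact state for both $(k-1,x,p)$ and $(k-1,x,p')$, and
$\Delta_k(p),\Delta_k(p')\leq2K/n$, then $\|p-p'\|\leq32d/\sqrt n$.
\end{enumerate}
\end{Lm}
\begin{proof}
Put $G_k(s,p)\triangleq a_k(s)-\langle p,m_k(s)\rangle-M_k(p)\geq0$. If $s$ is a
contact state for $(k-1,x,p)$, then the Markov property gives
\begin{equation}\label{gap}
\Delta_k(p)=\E_{k-1,s}\bigl[G_k(Y_k,p)+\gamma^{-1}\|\zeta_k\|^2\bigr]\geq0.
\end{equation}
Since $\|Z\|\leq\|z(Y_n)\|$, for every state $s$ we have
\begin{equation}\label{coercive}
a_k(s)-\langle p,m_k(s)\rangle\geq\tfrac12\E_{k,s}\|z(Y_n)\|\geq0.
\end{equation}
By (\ref{track}), $\E_{0,s(x)}\|z(Y_n)\|\leq\sqrt d+\eps/\sigma\leq\sqrt d+1$.
Together with Lemma \ref{lm_mart} this yields
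$M_0(p)\leq\frac32(\sqrt d+1)+1\leq K$. Thus
$K\geq M_0(p)\geq\ldots\geq M_n(p)\geq0$, which proves statement 1. Statement 2
follows from (\ref{coercive}), because $\sigma\|z(s)\|=\rho(\pi(s),x)$.

To prove statement 3 put $q=p'-p$. From the equalities
$G_{k-1}(s,p)=G_{k-1}(s,p')=0$ we obtain
$$G_k(Y_k,p)-G_k(Y_k,p')=\langle q,m_k(Y_k)-m_{k-1}(s)\rangle
+\Delta_k(p)-\Delta_k(p').$$
Therefore, by (\ref{gap}),
$$\E_{k-1,s}|\langle q,n^{-1/2}\xi_k+\zeta_k\rangle|\leq
\Delta_k(p)+\Delta_k(p')+|\Delta_k(p)-\Delta_k(p')|\leq\frac{4K}{n}.$$
Jensen's inequality gives
$\E|\langle q,\xi_k\rangle|\geq\max_i|q_i|\geq\|q\|/\sqrt d$. Using (\ref{gap})
once more, we get
$$\E_{k-1,s}\|\zeta_k\|\leq\sqrt{2K\gamma/n}=\frac{1}{2\sqrt{dn}}.$$
Hence $\|q\|/(2\sqrt{dn})\leq4K/n$, which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_time}]
Let $\mathcal{X}\subset\Td$ be a maximal set with pairwise distances at least
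$5K\sigma=10/\sqrt n$. Then $|\mathcal{X}|\geq\omega_d^{-1}(\sqrt n/10)^d$. Endow
$\mathcal{X}\times\frac12B$ with the uniform probability, and regard $\Delta_k$
as a function of $(x,p)$. By statement 1 of Lemma \ref{lm_contact} there is a
number $k$ for which the mean of $\Delta_k$ is at most $K/n$. Call a pair $(x,p)$
good if $\Delta_k\leq2K/n$ at this pair. The good pairs have probability at least
$1/2$.

Fix $s\in S$ and consider the good pairs such that $s$ is a contact state for
$(k-1,x,p)$. The expectation $\E_{k-1,s}$ does not depend on $x$. So by
statement~2 and the triangle inequality all these pairs have the same $x$. By
statement~3 their second components lie in a ball of radius $32d/\sqrt n$.
Thus their probability is at most $|\mathcal{X}|^{-1}(64d/\sqrt n)^d$. Every pair
has a contact state, and therefore
$$N\geq\frac{|\mathcal{X}|}{2}\Bigl(\frac{\sqrt n}{64d}\Bigr)^d\geq
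\frac{1}{2\omega_d}\Bigl(\frac{n}{640d}\Bigr)^d\geq c_d\eps^{-2d}.$$
\end{proof}

\section{Properties of stationary schemes}\label{sect_stat}
We prove both statements of Theorem \ref{th_stat} at once and omit the argument
$t$ of $L$, $f$ and $\ell$. For statement 1 put $D\triangleq B\times[-1,1]$,
$P\triangleq\{p:\|p\|\leq1/2\}$, and consider the game
\begin{equation}\label{game1}
f(u,v)=v,\quad \ell(u,v)=-\langle u,v\rangle,\quad u\in B,\ v\in B.
\end{equation}
For statement 2 put $D\triangleq B\times\{0\}$, $P\triangleq\{p:\|p\|=1/2\}$, and
consider the game
\begin{equation}\label{game2}
f(u,v)=v-\langle u,v\rangle u,\quad \ell=0,\quad \|u\|=1,\ v\in B.
\end{equation}
In both cases $(f,\ell)$ takes values in $D$, and
\begin{equation}\label{reply}
\max_{v\in B}\,[\langle p,f(u,v)\rangle+\ell(u,v)]=
\begin{cases}
\|p-u\| & \mbox{in game (\ref{game1}),}\\
\|p-\langle p,u\rangle u\| & \mbox{in game (\ref{game2}).}
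\end{cases}
\end{equation}
Game (\ref{game1}) satisfies (G3) by the minimax theorem. In game (\ref{game2})
the minimum of (\ref{reply}) over $u$ is zero, and the control $v=0$ guarantees
zero; so (G3) holds again. In both games $H(p)=0$ for $\|p\|\leq1$. Hence
$\Val(t,x)=g(x)$ for every $1$-Lipschitz $g$.

Fix $x_0\in\Td$. Put $g_*\triangleq\rho(\cdot,x_0)$ and $I\triangleq[7/8,1]$.

\begin{Lm}\label{lm_super}
There exist a function $\psi:S\rightarrow\mathbb{R}$ and controls $u_s$,
$s\in S$, such that $g_*\circ\pi-3\eps\leq\psi\leq g_*\circ\pi$ and
$$L[f(u_s,v),\ell(u_s,v)]\psi(s)\leq17\eps,\quad s\in S,\ v\in B.$$
\end{Lm}
\begin{proof}
Let $\eta$ solve (\ref{ode}) for the game above with $g=g_*$. Then
$|\eta(t,s)-g_*(\pi(s))|\leq\eps$. Put
$$\psi(s)\triangleq\min_{t\in I}\,[\eta(t,s)-16\eps(1-t)].$$
The expression in brackets is at least $g_*(\pi(s))-3\eps$. It equals
$g_*(\pi(s))$ at $t=1$ and is at most $g_*(\pi(s))-\eps$ at $t=7/8$. This gives
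the bounds for $\psi$ and shows that the minimum is attained at some $t_s<1$.
Consequently, $-\partial_t\eta(t_s,s)\leq16\eps$.

The function $\eta(t_s,\cdot)-\psi$ attains its minimum at $s$. By
(\ref{max_principle}) and (\ref{ode}),
$$\inf_u\sup_vL[f(u,v),\ell(u,v)]\psi(s)\leq-\partial_t\eta(t_s,s)\leq16\eps.$$
It remains to choose $u_s$ that attains the infimum up to $\eps$.
\end{proof}

For $\|p\|\leq1/2$ let $g_p$ be a $\|p\|$-Lipschitz function on $\Td$ equal to
$\langle p,x-x_0\rangle$ on the ball of radius $1/4$ centered at $x_0$. Note that
$|g_p|\leq g_*/2$. For $p\in P$ put
$$D_p\triangleq\{(w,l)\in D:\langle p,w\rangle+l\geq34\eps\}.$$
Nothing is assumed about the action of $L$ on $g_p\circ\pi$. The next lemma
provides a substitute for this function.

\begin{Lm}\label{lm_sub}
For every $p\in P$ there exists a function $\varphi_p:S\rightarrow\mathbb{R}$
such that $g_p\circ\pi\leq\varphi_p\leq g_p\circ\pi+3\eps$ and
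$$L[w,l]\varphi_p(s)\geq18\eps\quad\mbox{whenever}\quad(w,l)\in D_p,\ \
\rho(\pi(s),x_0)\leq1/8.$$
\end{Lm}
\begin{proof}
Consider the game in which the second player has a single control, the first
player chooses $(w,l)\in D_p$, the velocity is $w$, the running payoff is $l$ and
the terminal payoff is $g_p$. It belongs to $\mathcal{A}$ in the first case and
to $\mathcal{A}_0$ in the second one. The set $D_p$ contains $(0,34\eps)$ in the
first case and $(34\eps p/\|p\|^2,0)$ in the second one. Using this constant
control we get
$$\Val(t,x)\leq g_p(x)+34\eps(1-t),\quad t\in[0,1],\ x\in\Td.$$
If $t\in I$ and $\rho(x,x_0)\leq1/8$, then every motion stays in the ball where
$g_p$ is linear. By the definition of $D_p$, the last inequality is then an
equality.

Let $\chi$ solve (\ref{ode}) for this game. Put
$$\varphi_p(s)\triangleq\max_{t\in I}\,[\chi(t,s)-18\eps(1-t)].$$
The expression in brackets is at most $g_p(\pi(s))+3\eps$ and equals
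$g_p(\pi(s))$ at $t=1$. This gives the bounds for $\varphi_p$. If
$\rho(\pi(s),x_0)\leq1/8$, then this expression is at least $g_p(\pi(s))+\eps$ at
$t=7/8$. So the maximum is attained at some $t_s<1$, and
$-\partial_t\chi(t_s,s)\geq18\eps$. The function $\varphi_p-\chi(t_s,\cdot)$
attains its minimum at $s$. By (\ref{max_principle}) and (\ref{ode}), for
$(w,l)\in D_p$
$$L[w,l]\varphi_p(s)\geq L[w,l]\chi(t_s,\cdot)(s)\geq-\partial_t\chi(t_s,s)
\geq18\eps.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_stat}]
Put $S(x_0)\triangleq\{s\in S:\rho(\pi(s),x_0)\leq15\eps\}$. Let $p\in P$, and
let $s$ be a minimum point of $\psi-\varphi_p$. By Lemmas \ref{lm_super} and
\ref{lm_sub},
$$\tfrac12\,g_*\circ\pi-6\eps\leq\psi-\varphi_p\leq\tfrac32\,g_*\circ\pi.$$
By Lemma \ref{lm_net} the minimum is at most $3\eps/2$. Hence $s\in S(x_0)$; in
particular, $\rho(\pi(s),x_0)\leq1/8$. If the pair
$(w,l)=(f(u_s,v),\ell(u_s,v))$ belonged to $D_p$ for some $v$, then
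(\ref{max_principle}) and the two lemmas would give
$$17\eps\geq L[w,l]\psi(s)\geq L[w,l]\varphi_p(s)\geq18\eps.$$
Thus for every $p\in P$ there exists $s\in S(x_0)$ such that
\begin{equation}\label{cover}
\max_{v\in B}\,[\langle p,f(u_s,v)\rangle+\ell(u_s,v)]<34\eps.
\end{equation}
The controls $u_s$ do not depend on $p$.

In the first case (\ref{reply}) and (\ref{cover}) show that the balls of radius
$34\eps$ centered at the points $u_s$, $s\in S(x_0)$, cover $P$. So
$|S(x_0)|\geq(68\eps)^{-d}$. On the other hand,
\begin{equation}\label{integrate}
\int_{\Td}|S(x_0)|\,dx_0=N\omega_d(15\eps)^d.
\end{equation}
The inequality $\Gamma(d/2+1)\geq(d/(2e))^{d/2}$ implies that
$\omega_d^{1/d}\leq4.14/\sqrt d$. Since $68\cdot15\cdot4.14<65^2$, statement 1
follows.

In the second case (\ref{reply}) and (\ref{cover}) show that every unit vector
lies within $68\eps$ of a line $\mathbb{R}u_s$, $s\in S(x_0)$. Hence it lies
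within $100\eps$ of $u_s$ or $-u_s$. Projecting this covering of the unit sphere
onto a hyperplane we get $2|S(x_0)|\geq(100\eps)^{-(d-1)}$. Now statement 2
follows from (\ref{integrate}).
\end{proof}

\begin{Remark}
Theorem \ref{th_stat} does not rest on a gap between the upper and lower values
of the Markov game. In (\ref{game1}) and (\ref{game2}) replace the control sets
by finite $\eps$-nets $U'$ and $V'$, and let the second player choose a map
$\mathbf{v}:U'\rightarrow V'$, which acts through $v=\mathbf{v}(u)$. Then the
minimum and the maximum commute both in (G3) and in (\ref{ode}). For
$\|p\|\leq1$ the Hamiltonian and the maximum in (\ref{reply}) change by
$O(\eps)$, and so does the value. The proof above applies with other constants.
\end{Remark}

\section{Schemes with the correct drift}\label{sect_drift}
Game (\ref{game2}) determines the direction of the slope $p$ at a contact state.
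To determine its length as well, we add a constant velocity.

\begin{proof}[Proof of Theorem \ref{th_drift}]
We may assume that $\eps\leq1/1400$. Fix $x_0\in\Td$ and keep the notation
$g_*$, $g_p$, $I$ of Section~\ref{sect_stat}. Consider the game
$$f(u,v)=\tfrac12\bigl(e^1+v-\langle u,v\rangle u\bigr),\quad\ell=0,\quad
g=g_*,\quad\|u\|=1,\ v\in B.$$
It belongs to $\mathcal{A}_0$ and has the Hamiltonian $H(p)=p_1/2$. Therefore
$\Val(t,x)=\rho(x,y(t))$, where $y(t)\triangleq x_0-(1-t)e^1/2$. Let $\eta$ be
the corresponding solution of (\ref{ode}).

Let $P'$ be the ball of radius $1/6$ centered at $e^1/3$. For $p\in P'$ we have
$\|p\|\leq1/2$ and $p_1\geq1/6$. For $t\in I$, $p\in P'$ put
$$M(t,p)\triangleq\min_{s\in S}\,[\eta(t,s)-g_p(\pi(s))+g_p(y(t))],$$
and call the minimizers contact states for $(t,p)$. The expression in brackets
lies between $\frac12\rho(\pi(s),y(t))-\eps$ and $\frac32\rho(\pi(s),y(t))+\eps$.
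By Lemma \ref{lm_net},
\begin{equation}\label{M_bounds}
-\eps\leq M(t,p)\leq5\eps/2,
\end{equation}
and every contact state belongs to the set
$S_t(x_0)\triangleq\{s:\rho(\pi(s),y(t))\leq7\eps\}$.

Let $t\in I$ be a time at which (\ref{ode}) holds. For each $s$ choose
$u=u(t,s)$ that attains the infimum in (\ref{ode}) up to $\eps/2$. Let $s$ be a
contact state for $(t,p)$. Then $\rho(\pi(s),x_0)\leq1/16+7\eps\leq1/8$. By (D1)
all jumps from $s$ end in the ball where $g_p$ is linear. So
(\ref{max_principle}) and (D2) give
$$L_t[w,0]\eta(t,\cdot)(s)\geq L_t[w,0](g_p\circ\pi)(s)\geq
\langle p,w\rangle-\eps/2,\quad w\in B.$$
Substituting $w=f(u,v)$ and maximizing over $v$ we obtain
\begin{equation}\label{defect}
\eps-\partial_t\eta(t,s)-\frac{p_1}{2}\geq
\frac12\|p-\langle p,u\rangle u\|.
\end{equation}

The function $M$ is Lipschitz, and $g_p(y(t))=-(1-t)p_1/2$. Hence for almost all
$(t,p)$ and every contact state $s$ the left-hand side of (\ref{defect}) equals
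$\Lambda(t,p)\triangleq\eps-\partial_tM(t,p)$. Thus $\Lambda\geq0$. By
(\ref{M_bounds}) the mean of $\Lambda$ over $I\times P'$ is at most $29\eps$.
Call a pair $(t,p)$ good if (\ref{ode}) holds at $t$, the last equality is valid
and $\Lambda(t,p)\leq58\eps$. The good pairs fill at least half of $I\times P'$.

Suppose that the good pairs $(t,p)$ and $(t,p')$ have a common contact state $s$.
Both numbers $\eps-\partial_t\eta(t,s)-p_1/2$ and
$\eps-\partial_t\eta(t,s)-p'_1/2$ lie in $[0,58\eps]$. So
$|p_1-p'_1|\leq116\eps$. By (\ref{defect}), for $u=u(t,s)$ we can write
$$p=\alpha u+b,\quad p'=\alpha'u+b',\quad |\alpha|,|\alpha'|\leq1/2,\quad
\|b\|,\|b'\|\leq116\eps\leq1/12.$$
Since $p_1\geq1/6$, we have $|u_1|\geq1/6$. Further,
$|\alpha-\alpha'|\,|u_1|\leq348\eps$. It follows that $\|p-p'\|\leq2320\eps$.

Thus, for each $t$, the set of $p$ such that $(t,p)$ is good has volume at most
$|S_t(x_0)|\,\omega_d(2320\eps)^d$. Therefore
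$$\int_I|S_t(x_0)|\,dt\geq c_d\eps^{-d}.$$
The integral of the left-hand side over $x_0\in\Td$ equals
$N\omega_d(7\eps)^d/8$. Hence $N\geq c_d\eps^{-2d}$.
\end{proof}

\end{document}
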